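# A Short Proof of the Optimality of Cross-Validation for Generalized Additive Models

Claude

*Autonomous unpublished manuscript*

We give a short proof of Burman's theorem that leave-one-out cross-validation, and its one- and two-step Newton approximations, choose the knot numbers of an additive spline estimate in an asymptotically optimal way. Up to $n^{1-\alpha}$ equispaced knots are allowed in each coordinate. The conditions are Burman's: a smooth concave log-likelihood, a design density bounded above and below, bounded conditional moments, and a target that is not itself a spline. We also make explicit two conditions that his argument uses: the response function is bounded, and the response is not a function of the covariates.

*Key words and phrases:* B-spline, quasi-exponential family, cross-validation, supremum norm.

## 1. Introduction

Stone [13] showed that the best additive approximation $f^*$ to a response function can be estimated by splines at the univariate rate, if the number of knots is matched to the smoothness of $f^*$. Burman [3] showed that the data can make this choice. The loss of the cross-validated estimate, divided by the smallest loss among the candidates, tends to one in probability, and the same holds for two cheaper approximations to cross-validation.

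The proof in [3], the only one known to us, passes through an intermediate estimate depending on the design, several Newton–Raphson expansions with explicit remainders, and moment bounds for multiple empirical integrals. Here these are replaced by one observation. All the estimates lie in a small supremum-norm ball around the population spline fit, and on this ball every relevant Hessian is close to the identity in a suitable inner product. The loss and the three criteria can then be read off together. Their random parts consist of two sums of independent variables and one degenerate quadratic form.

The work lies in reaching that ball, because $f^*$ need not be smooth and the dimension may exceed $\sqrt n$. One deterministic lemma bounds both the population fit and the inverse of its Hessian in supremum norm. The boundedness of the fits, for which [3] gives a one-sentence argument, is thus proved in full. No lemma of [3] is used, and the only probability inequalities we quote are those of Burkholder–Rosenthal and Bernstein (for matrices).

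Several ideas are borrowed. The leave-one-out expansion goes back to M. Stone [14], and summing high moments over the candidates is the method of Li [10] and Burman [3]. Lemma 6.1 is a nonlinear, additive version of the supremum-norm stability of spline projections [7, 9], and its exponential weights are in the spirit of Combes and Thomas [6]. Matrix concentration was applied to series estimates in [1, 5], and Neumann series are used for entrywise bounds in [8]. Among related results, Navarro and Saumard [11] treat $V$-fold methods for least squares, and Wilson, Kasy, and Mackey [16] treat Newton approximations to cross-validation. Cattaneo, Feng, and Shigida [4] give uniform expansions of spline M-estimates for smooth targets, with dimension of smaller order than $\sqrt n$.

Section 2 describes the model and Section 3 states the theorems. Four lemmas are stated in Section 4. The theorems are deduced from them in Section 5, and the lemmas are proved in Section 6.

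## 2. The Model and the Spline Spaces

Let $(X,Y)$ take values in $[0,1]^p\times\mathbb R$. Given $b_1,b_2$ with $b_1'$ nowhere zero, put $b_3=-b_2'/b_1'$ and
$$\rho(y,u)=-yb_1(u)-b_2(u).$$
Primes on $\rho$ denote derivatives in $u$. The response function $f$ is defined by $m(x)=E(Y\mid X=x)=b_3(f(x))$. For a function $h$ on the cube, $\rho(h)$ stands for $(x,y)\mapsto\rho(y,h(x))$, and likewise for $\rho'(h)$ and $\rho''(h)$. If $P$ is the law of $(X,Y)$, the expected log-likelihood is $\Lambda(h)=-P\rho(h)$.

**Condition 1.** $b_1$ and $b_2$ have continuous third derivatives. $Y$ lies in an interval $\mathcal Y$, and $\rho''(y,u)>0$ for all $u$ and all $y$ in $\mathcal Y$ or in the range of $b_3$.

**Condition 2.** $X$ has a density $g$ bounded away from zero and infinity.

**Condition 3.** $\sup_xE(|Y|^r\mid X=x)<\infty$ for every $r\ge1$.

**Condition 4.** $f$ is bounded, and $E\operatorname{Var}(Y\mid X)>0$.

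Condition 3 is the weaker of the two moment conditions offered in [3]. Condition 4 is discussed at the end of Section 3. As in [3], the target $f^*$ is the additive maximizer of $\Lambda$, which exists and is bounded by Stone [13]. We use only that $f^*$ is bounded and maximizes $\Lambda$ among bounded additive functions.

Fix a degree $d\ge0$. For $k=(k_1,\dots,k_p)\in\mathbb N^p$, let $S_k$ consist of the sums $\sum_jv_j(x_j)$, where $v_j$ is a $C^{d-1}$ spline of degree $d$ on $k_j$ equal cells of $[0,1]$ (a step function if $d=0$). Its dimension $\lambda_k$ is comparable to $\max_jk_j$.

**Condition 5.** For no $k$ does $f^*$ agree almost everywhere with a member of $S_k$.

Throughout, $c$ and $C$ are positive constants that may change from line to line. Neither they nor the constants in $O(\cdot)$ depend on $n$, $k$, or the index of an observation. The norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ refer to Lebesgue measure.

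Let $B$ be the cardinal B-spline of degree $d$, and put $B_{jt}(x_j)=B(k_jx_j-t)$ for $-d\le t<k_j$. These functions are nonnegative and sum over $t$ to one. On each cell, the $d+1$ that do not vanish form a basis of the polynomials of degree at most $d$ [2]. Let $J_{jt}$ be the union of the at most $d+1$ cells on which $B_{jt}$ does not vanish. Scaling and the equivalence of norms on polynomials give, for $\sigma=\sum_t\theta_tB_{jt}$,
$$|\theta_t|\le Ck_j\int_{J_{jt}}|\sigma|\le C\sup_{J_{jt}}|\sigma|.\tag{2.1}$$
For $v\in S_k$ we may choose the components $v_j=\int v\prod_{l\ne j}dx_l-(1-1/p)\int v$, which satisfy $\|v_j\|_r\le2\|v\|_r$ for $r=1,2$. Hence (2.1) yields
$$v=\sum_{j,t}\gamma_{jt}\,k_jB_{jt}\quad\text{with}\quad\sum_{j,t}|\gamma_{jt}|\le C\|v\|_1,\tag{2.2}$$
$$\|v\|_\infty\le C\lambda_k\|v\|_1,\qquad\|v\|_\infty\le C\lambda_k^{1/2}\|v\|_2.\tag{2.3}$$

## 3. The Cross-Validated Estimates

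Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$, with empirical measure $P_n$. Let $\hat s_k$ minimize $P_n\rho$ over $S_k$, and let $\hat s_{ki}$ be the minimizer when observation $i$ is deleted. Put
$$L_n(k)=\Lambda(\hat s_k)-\Lambda(f^*).$$
With $\varphi$ a column vector of basis functions for $S_k$, define
$$\hat e_i=-\rho'(Y_i,\hat s_k(X_i)),\qquad H_i=\varphi(X_i)^T\big[P_n\{\rho''(\hat s_k)\varphi\varphi^T\}\big]^{-1}\varphi(X_i).$$
The number $H_i$ does not depend on the basis; it is $-v_i$ in the notation of [3]. The criteria (3.7), (3.9), and (3.10) of [3] are
$$\hat L_n^{(0)}(k)=-n^{-1}\sum_i\rho(Y_i,\hat s_{ki}(X_i))-\Lambda(f^*),$$
$$\hat L_n^{(1)}(k)=-P_n\rho(\hat s_k)-n^{-2}\sum_i\hat e_i^2H_i-\Lambda(f^*),$$
$$\hat L_n^{(2)}(k)=-P_n\rho(\hat s_k)-n^{-2}\sum_i\hat e_i^2H_i\Big(1-\frac{3H_i}{2n}\Big)-\Lambda(f^*).$$

Fix $0<\alpha<1$, and let $\mathcal K_n$ be any nonempty, nonrandom set of vectors $k$ with $\max_jk_j\le n^{1-\alpha}$. This includes both candidate classes of [3], with equal and with unequal $k_j$. Let $\Delta_n=-(P_n-P)\rho(f^*)$, which does not depend on $k$.

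**Theorem 3.1.** *Assume Conditions 1–5. With probability tending to one, all the estimates above exist and are unique, and $L_n(k)<0$, for every $k\in\mathcal K_n$. For $r=0,1,2$,*
$$\max_{k\in\mathcal K_n}\left|\frac{\hat L_n^{(r)}(k)-\Delta_n}{L_n(k)}-1\right|\xrightarrow{P}0.$$

The next result is Theorems 3.4 and 3.5 of [3].

**Theorem 3.2.** *Assume Conditions 1–5. Let $\tilde k$ maximize $L_n$ over $\mathcal K_n$, and let $\hat k^{(r)}$ be any maximizer of $\hat L_n^{(r)}$ over $\mathcal K_n$. Then*
$$L_n(\hat k^{(r)})/L_n(\tilde k)\xrightarrow{P}1,\qquad r=0,1,2.$$

*Remarks.* 1. Condition 4 is not listed in [3], but both parts are used there. Boundedness of $f$ belongs to Stone's setting and underlies the boundedness of $f^*$. It cannot simply be omitted. In the logit model with $X$ uniform on $[0,1]$ and $P(Y=1\mid X=x)=e^{-1/x}$, take $k=\lfloor n^{1-\alpha}\rfloor$. With probability tending to one, all responses in the first cell are zero and $\hat s_k$ does not exist.

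2. Positive variance is needed for the bound (5.1) of [3], and it is automatic when the conditional law belongs to a nondegenerate exponential family. It cannot simply be omitted either. Take least squares with $p=1$, $d=0$, $\alpha=1/4$, $X$ uniform, and $Y=1\{X\le(\sqrt5-1)/2\}$. A Fibonacci number $k$ puts a knot at distance of order $k^{-2}$ from the jump. With probability tending to one, Fibonacci numbers of orders $n^{0.6}$ and $n^{0.7}$ both predict every deleted response exactly, so both maximize $\hat L_n^{(0)}$. Their losses have the different orders $n^{-1.2}$ and $n^{-1.4}$.

3. We do not treat the extensions to expected losses and to quantile knots, which are stated without proof in [3].

## 4. Technical Results

We quote two inequalities. For a real or Hilbert-space-valued random variable, write $[\zeta]_q=(E\|\zeta\|^q)^{1/q}$. If $q\ge2$ and $\zeta_1,\dots,\zeta_n$ are martingale differences in a Hilbert space, then [12, Theorem 4.1]
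$$\Big[\sum\zeta_i\Big]_q\le C_q\Big[\Big(\sum E_{i-1}\|\zeta_i\|^2\Big)^{1/2}\Big]_q+C_q\Big(\sum[\zeta_i]_q^q\Big)^{1/q},\tag{4.1}$$
where $E_{i-1}$ is expectation given the past. In particular, for independent copies of $\zeta$,
$$\Big[\sum(\zeta_i-E\zeta)\Big]_q\le C_q\big(n^{1/2}[\zeta]_2+n^{1/q}[\zeta]_q\big).\tag{4.2}$$
If $Z_1,\dots,Z_n$ are independent, centered, symmetric $\lambda\times\lambda$ matrices with $\|Z_i\|\le b$ and $\|EZ_i^2\|\le b$ in operator norm, then [15, Theorem 1.4] gives
$$\Pr\Big(\Big\|n^{-1}\sum Z_i\Big\|\ge t\Big)\le2\lambda\exp\{-nt^2/(3b)\},\qquad0<t\le1.\tag{4.3}$$

From now on $n$ is large, and we usually drop the index $k$. Put $\delta=n^{-\alpha/4}$ and fix an integer $q>4(p+1)/\alpha$. Then, for $k\in\mathcal K_n$,
$$\lambda/n\le C\delta^4,\qquad n^{1/q}\le\delta^{-1},\qquad n^{p+1}\delta^q\to0.$$
Let $W=1+|Y|$. For $u$ in any fixed bounded set, Conditions 1 and 4 give
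$$|\rho^{(l)}(Y,u)|\le CW\quad(l\le3),\qquad c\le\rho''(m(x),u)\le C.\tag{4.4}$$

**Lemma 4.1.** *For every $k$, $\Lambda$ has a unique maximizer $s$ on $S_k$. Put $\langle h,v\rangle=P\{\rho''(s)hv\}$. Then:*

(a) $\|s\|_\infty\le C$.

(b) *If $h\in S_k$ and $|\langle h,v\rangle|\le\|v\|_1$ for all $v\in S_k$, then $\|h\|_\infty\le C$.*

We give $S_k$ this inner product. Gradients, Hessians, and operator norms refer to it. By (a) and (4.4), its norm $\|\cdot\|$ is uniformly equivalent to $\|\cdot\|_2$. Define $K_x\in S_k$ by $\langle K_x,v\rangle=v(x)$, so that $\|K_x\|=\sup_v|v(x)|/\|v\|$. Then
$$c\lambda\le\|K_x\|^2\le C\lambda.\tag{4.5}$$
The upper bound is (2.3). For the lower bound take $v=B_{jt}$, with $k_j$ maximal and $B_{jt}(x_j)\ge1/(d+1)$.

Put $e=-\rho'(Y,s(X))$ and $\xi=eK_X$, with sample values $e_i$ and $\xi_i$. Since $s$ maximizes $\Lambda$, we have $P(ev)=0$ for $v\in S_k$; that is, $E\xi=0$.

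**Lemma 4.2.** *There are events $\Omega_n$, with probability tending to one, on which $\max_iW_i\le\delta^{-1}$, $P_nW^2\le C$, and, for all $k\in\mathcal K_n$ and $v\in S_k$:*

(a) $|P_n(ev)|\le C\delta\|v\|_1$ *and* $P_n(W|v|)\le C\|v\|_1$;

(b) $|(P_n-P)(av^2)|\le C\delta\|v\|^2$ *for $a=\rho''(s)$ and for $a=W$.*

Let $P_n^0=P_n$. For $i\ge1$, let $P_n^i$ be $P_n$ with the mass $1/n$ of observation $i$ removed.

**Lemma 4.3.** *There is a constant $C_1$ such that the following hold on $\Omega_n$, for $k\in\mathcal K_n$ and $0\le i\le n$. Write $\mathcal B=\{u\in S_k:\|u-s\|_\infty\le C_1\delta\}$.*

(a) *At every point of $\mathcal B$, the Hessians of $P\rho$ and $P_n^i\rho$ are $I+O(\delta)$ in operator norm.*

(b) *$P_n^i\rho$ has a unique minimizer $\hat s_i$ on $S_k$, and $\hat s_i\in\mathcal B$.*

Finally, put $\beta=\beta_k=\Lambda(f^*)-\Lambda(s)$, $R=\beta+\lambda/n$, and
$$D=n^{-2}\sum_i\|\xi_i\|^2,\qquad U=n^{-2}\sum_{i\ne j}\langle\xi_i,\xi_j\rangle,\qquad M=(P_n-P)\{\rho(s)-\rho(f^*)\}.$$
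A term is called $o_P(R)$ if the maximum over $\mathcal K_n$ of its absolute value divided by $R$ tends to zero in probability.

**Lemma 4.4.** *We have $\beta>0$ and $c\lambda/n\le ED\le C\lambda/n$. Each of $D-ED$, $U$, and $M$ is $o_P(R)$.*

## 5. Proof of the Main Results

*Proof of Theorem 3.1.* Work on $\Omega_n$. Write $\hat s=\hat s_0$, and let $F_i$ be the gradient of $P_n^i\rho$. Integrating Lemma 4.3(a) along segments gives
$$F_i(u)-F_i(v)=(I+O(\delta))(u-v),\qquad u,v\in\mathcal B.\tag{5.1}$$

Since $F_0(\hat s)=0$ and $F_0(s)=-n^{-1}\sum\xi_i$, it follows that $\|\hat s-s\|^2=(1+O(\delta))(D+U)$. By Lemma 4.4 this equals $ED+o_P(R)$. Expanding $P\rho$ and $P_n\rho$ about their respective minimizers, we obtain
$$P\rho(\hat s)-P\rho(s)=\tfrac12ED+o_P(R),\qquad P_n\rho(s)-P_n\rho(\hat s)=\tfrac12ED+o_P(R).\tag{5.2}$$

Now let $i\ge1$. We have $F_i(\hat s_i)=0$ and $F_i(\hat s)=n^{-1}\hat e_iK_{X_i}$. So (5.1) gives
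$$\hat s(X_i)-\hat s_i(X_i)=\langle K_{X_i},\hat s-\hat s_i\rangle=n^{-1}\hat e_i\|K_{X_i}\|^2(1+O(\delta)).$$
Both $\hat e_i$ and the values of $-\rho'(Y_i,\cdot)$ between $\hat s(X_i)$ and $\hat s_i(X_i)$ equal $e_i+O(\delta W_i)$. By the mean value theorem and (4.5),
$$n\{\rho(Y_i,\hat s_i(X_i))-\rho(Y_i,\hat s(X_i))\}=\|\xi_i\|^2+O(\delta\lambda W_i^2).$$
In an orthonormal basis, $\varphi(X_i)$ is the coordinate vector of $K_{X_i}$. Hence Lemma 4.3(a) gives $H_i=\|K_{X_i}\|^2(1+O(\delta))$, and in particular $H_i/n=O(\delta)$. Thus $\hat e_i^2H_i$ and $\hat e_i^2H_i(1-3H_i/(2n))$ also equal $\|\xi_i\|^2+O(\delta\lambda W_i^2)$. Summing over $i$ and using $P_nW^2\le C$, we get, for $r=0,1,2$,
$$-\hat L_n^{(r)}(k)=P_n\rho(\hat s)-P\rho(f^*)+D+O(\delta\lambda/n).\tag{5.3}$$

By definition, $P_n\rho(s)-P\rho(f^*)=\beta+M-\Delta_n$. Therefore (5.2), (5.3), and Lemma 4.4 yield
$$-L_n(k)=\beta+\tfrac12ED+o_P(R),\qquad\Delta_n-\hat L_n^{(r)}(k)=\beta+\tfrac12ED+o_P(R).$$
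Since $\beta+\frac12ED\ge cR$, the theorem follows. ∎

*Proof of Theorem 3.2.* Let $\eta$ be the maximum in Theorem 3.1, and write $\hat k=\hat k^{(r)}$. Then
$$(1-\eta)|L_n(\hat k)|\le\Delta_n-\hat L_n^{(r)}(\hat k)\le\Delta_n-\hat L_n^{(r)}(\tilde k)\le(1+\eta)|L_n(\tilde k)|.$$
Also $|L_n(\tilde k)|\le|L_n(\hat k)|$, and $\eta\to0$ in probability. ∎

*Remark.* By (5.3), the three criteria differ by $O(\delta\lambda/n)$. This also gives Theorem 3.2 of [3], where their differences are divided by
$$V_n(k)=-\frac1{2n^2}\sum_i\operatorname{Var}(Y_i\mid X_i)\,b_1'(\bar s(X_i))^2\bar H_i+\Lambda(\bar s)-\Lambda(f^*)$$
(the form used in Section 5 there). The bars indicate that each $Y_i$ is replaced by $m(X_i)$. Lemmas 4.1–4.3 do not use positive variance, so they apply to $(X,m(X))$. Thus, with probability tending to one and for all $k\in\mathcal K_n$, we have $\|\bar s\|_\infty\le C$ and $\bar H_i\ge c\lambda$, and hence $|V_n(k)|\ge c\lambda/n$.

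## 6. Proofs of the Lemmas

Both parts of Lemma 4.1 come from the following deterministic bound.

**Lemma 6.1.** *Let $\phi$ be continuous and strictly increasing on $\mathbb R$ with $\phi(0)=0$, and let $N,N'\ge1$. Suppose that $s\in S_k$, that $\int\Psi v\,dx=0$ for all $v\in S_k$, and that*
$$|\Psi|\le N'\ \text{ where }|s|\le N,\qquad1/N'\le\Psi/\phi(s)\le N'\ \text{ where }|s|>N.$$
*Then $\|s\|_\infty$ is bounded by a constant depending only on $\phi,N,N',p,d$.*

*Proof. Step 1: reduction to one variable.* From $\int\Psi s=0$ we get $\int s\phi(s)\le C$. Write $x=(x_1,z)$, and choose $x_1^0$ so that $r(z)=s(x_1^0,z)$ satisfies $\int r\phi(r)\,dz\le C$. (If $p=1$, then $r$ is a constant.) By additivity, $s=\sigma(x_1)+r(z)$ for a univariate spline $\sigma$.

It suffices to bound $\sigma$. The same argument then bounds the oscillation of $s$ in every variable, and $\int s\phi(s)\le C$ shows that $|s|\le C$ somewhere.

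The function $\psi(x_1)=\int\Psi(x_1,z)\,dz$ is orthogonal to each $B_t=B_{1t}$. We claim that there is a constant $u_0$ such that, for every $u\ge u_0$, some $\mu>0$ satisfies
$$\psi\ge\mu\ \text{ on }\{\sigma\ge u\},\qquad\psi\le C\mu\ \text{ on }\{\sigma<u\}.\tag{6.1}$$
Take $u_0>2N$, and put $Q=\{z:r(z)\ge-u/2\}$ and $\Theta=\int_Q\phi(u+r)\,dz$. Off $Q$ we have $1+|\phi(r)|\le Cr\phi(r)/u$, so
$$\int_{Q^c}(1+|\phi(r)|)\,dz\le C/u.$$
For large $u_0$, the set $Q$ therefore has measure at least $1/2$, and $\Theta\ge\phi(u/2)/2\ge c$.

If $\sigma(x_1)\ge u$, then $\Psi\ge c\phi(u+r)$ on $Q$ and $\Psi\ge-C(1+|\phi(r)|)$ off $Q$. Hence $\psi(x_1)\ge c\Theta-C/u\ge c\Theta/2$ for large $u_0$. If $\sigma(x_1)<u$, then $\Psi\le C\phi(\max\{u+r,u/2\})$, so $\psi(x_1)\le C\{\Theta+\phi(u/2)\}\le C\Theta$. This proves (6.1).

By symmetry, the same statement holds for $(-\sigma,-\psi)$. In particular $\psi$ has the sign of $\sigma$ where $|\sigma|\ge u_0$, so that everywhere
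$$\psi\sigma\ge(|\sigma|-2u_0)|\psi|.\tag{6.2}$$

*Step 2: a local inequality.* Put $\tau_t=\sup_{J_{1t}}|\sigma|$ and $\nu_t=\int|\psi|B_t$. By orthogonality, $\nu_t=2\int\psi^+B_t$.

Suppose $\tau_t\ge2u_0$. Changing signs if necessary, we may assume $\tau_t=\sup_{J_{1t}}\sigma$. Apply (6.1) with $u=\tau_t/2$, and let $\Gamma=\{\sigma\ge u\}$. On the cells of $J_{1t}$, the polynomial pieces of $\sigma$ satisfy $|\sigma'|\le Ck_1\tau_t$. Hence $\Gamma\cap J_{1t}$ contains an interval of length $c/k_1$. Since $B$ is positive inside its support, $\int_\Gamma B_t\ge c/k_1$. Thus, for every $l$,
$$\int_\Gamma\psi B_t\ge c\mu/k_1,\qquad\nu_l\le2\int_\Gamma\psi B_l+C\mu/k_1.$$
Taking first $l=t$, and then $l$ with $J_{1l}$ disjoint from $\Gamma$, we obtain
$$0<\nu_t\le C\int_\Gamma\psi B_t,\qquad\nu_l\le C\nu_t\quad\text{if }\tau_l<\tau_t/2.\tag{6.3}$$
The first of these and (6.2) give
$$\int\psi\sigma B_t\ge(c\tau_t-C)\nu_t.\tag{6.4}$$
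When $\tau_t<2u_0$, (6.4) follows from (6.2) alone.

*Step 3: summation with weights.* Fix an index $t_0$. For $0<\gamma\le1$, put $\omega_t=\exp(-\gamma|t-t_0|)$ and $\omega=\sum\omega_tB_t$. On $J_{1l}$, the function $\omega$ is a convex combination of the $\omega_t$ with $|t-l|\le d$. So $|\omega-\omega_l|\le C\gamma\omega_l$ there. Write $\sigma=\sum\theta_lB_l$. By (6.4), orthogonality, and (2.1),
$$\sum_t\omega_t(c\tau_t-C)\nu_t\le\int\psi\sigma\omega=\sum_l\theta_l\int\psi\,(\omega-\omega_l)B_l\le C\gamma\sum_l\omega_l\tau_l\nu_l.$$
Fixing $\gamma$ small enough, we get $\sum_t\omega_t\nu_t(\tau_t-C_2)\le0$ for a constant $C_2\ge u_0$. If $\tau_{t_0}\ge2C_2$, then (6.3) and $\sum\omega_l\le C$ give
$$\nu_{t_0}(\tau_{t_0}-C_2)\le C_2\sum_{l:\,\tau_l<C_2}\omega_l\nu_l\le C\nu_{t_0},$$
with $\nu_{t_0}>0$. So $\tau_{t_0}\le C$ in all cases, and $t_0$ was arbitrary. ∎

*Proof of Lemma 4.1.* (a) We have $\rho'(y,u)=b_1'(u)\{b_3(u)-y\}$. Hence $b_1'(u)b_3'(u)=\rho''(b_3(u),u)>0$, and $b_3$ is strictly monotone. The function $\phi(u)=\rho'(b_3(0),u)$ is strictly increasing and vanishes at zero. For $|u|\ge N=\sup|f|+1$, the ratio
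$$\frac{\rho'(m(x),u)}{\phi(u)}=\frac{b_3(u)-b_3(f(x))}{b_3(u)-b_3(0)}$$
lies between $1$ and its value at $N$ or $-N$. It therefore lies between two positive constants.

It follows that $\rho(m(x),u)\ge c|u|-C$. So the strictly convex function $P\rho$ has a unique minimizer $s$ on $S_k$. The first-order condition says that $\Psi=g\,\rho'(m,s)$ is orthogonal to $S_k$, and Lemma 6.1 applies.

(b) By the Hahn–Banach theorem, there is a function $\chi$ with $|\chi|\le1$ such that $\langle h,v\rangle=\int\chi v$ for all $v\in S_k$. Thus $\Psi=g\,\rho''(m,s)h-\chi$ is orthogonal to $S_k$. By (a) and (4.4), $c\le g\,\rho''(m,s)\le C$. Apply Lemma 6.1 to $h$, with $\phi(u)=u$ and $N$ a large constant. ∎

*Proof of Lemma 4.2.* We have $\Pr(\max_iW_i>\delta^{-1})\le Cn\delta^q\to0$. The bound on $P_nW^2$ is the law of large numbers.

(a) Let $\zeta$ be $e\,k_jB_{jt}$ or $Wk_jB_{jt}$. Its mean is zero in the first case and at most $C$ in the second. Since $[\zeta]_2\le C\lambda^{1/2}$ and $[\zeta]_q\le C\lambda$, (4.2) gives
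$$[(P_n-P)\zeta]_q\le C\{(\lambda/n)^{1/2}+n^{1/q}\lambda/n\}\le C\delta^2.$$
Hence $\Pr(|(P_n-P)\zeta|>\delta)\le C\delta^q$. There are at most $Cn^{p+1}$ triples $(k,j,t)$, so with probability tending to one none of these deviations exceeds $\delta$. Now use (2.2).

(b) Replace $a$ by $\tilde a=a1\{W\le\delta^{-1}\}$. This leaves $P_n(av^2)$ unchanged when $\max_iW_i\le\delta^{-1}$. It changes $P(av^2)$ by at most $C\delta P(W^2v^2)\le C\delta\|v\|^2$.

The operators $G_i:v\mapsto\tilde a_i\,v(X_i)K_{X_i}$ are positive semidefinite, with $\|G_i\|\le C\lambda/\delta$ and $\|EG_i\|\le C$. So (4.3) applies to $Z_i=G_i-EG_i$, with $b=C\lambda/\delta$ and $t=\delta$. The resulting probability is at most $2\lambda\exp(-cn\delta^3/\lambda)\le Cn\exp(-c/\delta)$. Its sum over the at most $n^p$ candidates tends to zero. ∎

*Proof of Lemma 4.3.* (a) This part holds for any fixed $C_1$. For $u\in\mathcal B$, we have $|\rho''(u)-\rho''(s)|\le C\delta W$. By Lemma 4.2(b), both $P\{\rho''(u)v^2\}$ and $P_n\{\rho''(u)v^2\}$ therefore equal $(1+O(\delta))\|v\|^2$. Deleting observation $i$ changes the latter by at most $Cn^{-1}W_i\|v\|_\infty^2\le C\delta^3\|v\|^2$.

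(b) Let $T$ be the Hessian of $P_n\rho$ at $s$, and put $A=I-T$. By Lemma 4.2(b), $\|A\|\le C\delta$. By Lemma 4.2(a),
$$|\langle Th,v\rangle|\le C\|h\|_\infty P_n(W|v|)\le C\|h\|_\infty\|v\|_1.$$
So Lemma 4.1(b) gives $\|Ah\|_\infty\le C\|h\|_\infty$. A fixed power of $A$ is even a contraction in supremum norm, since by (2.3)
$$\|A^qh\|_\infty\le C\lambda^{1/2}(C\delta)^q\|h\|_\infty\le\tfrac12\|h\|_\infty.$$
Consequently $T^{-1}=(I+A+\dots+A^{q-1})(I-A^q)^{-1}$ satisfies $\|T^{-1}h\|_\infty\le C\|h\|_\infty$.

Let $F_i$ be the gradient of $P_n^i\rho$, and let $h\in S_k$ with $\|h\|_\infty\le1$. Taylor's formula, Lemma 4.2(a), and (2.3) give
$$\begin{aligned}|\langle F_i(s+h)-Th,v\rangle|&\le|P_n(ev)|+C\|h\|_\infty^2P_n(W|v|)+C(n\delta)^{-1}\|v\|_\infty\\&\le C(\delta+\|h\|_\infty^2)\|v\|_1.\end{aligned}$$
By Lemma 4.1(b) and the bound on $T^{-1}$, there is a constant $C_0$ with
$$\|h-T^{-1}F_i(s+h)\|_\infty\le C_0(\delta+\|h\|_\infty^2).$$
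Take $C_1=2C_0$. For large $n$, the continuous map $h\mapsto h-T^{-1}F_i(s+h)$ sends the ball $\|h\|_\infty\le C_1\delta$ into itself. Brouwer's theorem gives a fixed point, and hence a zero of $F_i$ in $\mathcal B$. Since $P_n^i\rho$ is convex and its Hessian there is positive definite, this zero is its unique minimizer. ∎

*Proof of Lemma 4.4.* On the line through $f^*$ and $s$, the function $P\rho$ is minimized at $f^*$. By (4.4) and Condition 5,
$$\beta\ge c\|s-f^*\|_2^2>0.$$
Since $e=b_1'(s(X))\{Y-b_3(s(X))\}$, we have $c\,E\operatorname{Var}(Y\mid X)\le Ee^2\le C$. The bounds on $ED$ now follow from (4.5) and Condition 4.

We next show that
$$[nM]_q+[n(D-ED)]_q+[nU]_q\le C(nR)^{1/2}.\tag{6.5}$$
The variable $\rho(s)-\rho(f^*)$ is bounded in absolute value by $CW|s-f^*|$. As $s-f^*$ is uniformly bounded, its second and $q$th absolute moments are at most $C\beta$. Since $nR\ge1$, (4.2) gives
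$$[nM]_q\le C\{(n\beta)^{1/2}+(n\beta)^{1/q}\}\le C(nR)^{1/2}.$$

Because $\|\xi\|\le CW\lambda^{1/2}$, (4.2) also gives $[n(D-ED)]_q\le C\lambda n^{-1/2}\le C\lambda^{1/2}$. For the partial sums $\Sigma_j=\xi_1+\dots+\xi_j$, it gives $[\Sigma_j]_q\le C(n\lambda)^{1/2}$.

Now $n^2U=2\sum_j\langle\xi_j,\Sigma_{j-1}\rangle$ is a sum of martingale differences. Since $E\langle\xi,v\rangle^2=P(e^2v^2)\le C\|v\|^2$ for fixed $v$, their conditional variances are at most $C\|\Sigma_{j-1}\|^2$. By (4.1), Minkowski's inequality, and independence,
$$\begin{aligned}[n^2U]_q&\le C\Big(\sum_j[\Sigma_{j-1}]_q^2\Big)^{1/2}+Cn^{1/q}[\xi]_q\max_j[\Sigma_{j-1}]_q\\&\le Cn\lambda^{1/2}\{1+n^{1/q}(\lambda/n)^{1/2}\}\le Cn\lambda^{1/2}.\end{aligned}$$
This proves (6.5).

By Markov's inequality, for every $\varepsilon>0$,
$$\Pr\big(|M|+|D-ED|+|U|>\varepsilon R\text{ for some }k\in\mathcal K_n\big)\le C\varepsilon^{-q}\sum_{k\in\mathbb N^p}(\lambda_k+n\beta_k)^{-q/2}.$$
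Each term of the series tends to zero, because $\beta_k>0$. The series is dominated by $\sum_k\lambda_k^{-q/2}$, which converges because $q/2>p$. Dominated convergence completes the proof. ∎

## References

[1] Belloni, A., Chernozhukov, V., Chetverikov, D., and Kato, K. (2015). Some new asymptotic theory for least squares series: Pointwise and uniform results. *J. Econometrics* **186** 345–366.

[2] de Boor, C. (1978). *A Practical Guide to Splines.* Springer-Verlag, New York.

[3] Burman, P. (1990). Estimation of generalized additive models. *J. Multivariate Anal.* **32** 230–255.

[4] Cattaneo, M. D., Feng, Y., and Shigida, B. (2024). Uniform estimation and inference for nonparametric partitioning-based M-estimators. arXiv:2409.05715.

[5] Chen, X., and Christensen, T. M. (2015). Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions. *J. Econometrics* **188** 447–465.

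[6] Combes, J. M., and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.* **34** 251–270.

[7] Douglas, J., Dupont, T., and Wahlbin, L. (1975). Optimal $L_\infty$ error estimates for Galerkin approximations to solutions of two-point boundary value problems. *Math. Comp.* **29** 475–483.

[8] Eldridge, J., Belkin, M., and Wang, Y. (2018). Unperturbed: Spectral analysis beyond Davis–Kahan. In *Algorithmic Learning Theory*, Proc. Mach. Learn. Res. **83**.

[9] Huang, J. Z. (2003). Local asymptotics for polynomial spline regression. *Ann. Statist.* **31** 1600–1635.

[10] Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: Discrete index set. *Ann. Statist.* **15** 958–975.

[11] Navarro, F., and Saumard, A. (2015). Slope heuristics and V-fold model selection in heteroscedastic regression using strongly localized bases. arXiv:1505.05654.

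[12] Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* **22** 1679–1706.

[13] Stone, C. J. (1986). The dimensionality reduction principle for generalized additive models. *Ann. Statist.* **14** 590–606.

[14] Stone, M. (1977). An asymptotic equivalence of choice of model by cross-validation and Akaike's criterion. *J. Roy. Statist. Soc. Ser. B* **39** 44–47.

[15] Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12** 389–434.

[16] Wilson, A., Kasy, M., and Mackey, L. (2020). Approximate cross-validation: Guarantees for model assessment and selection. arXiv:2003.00617.
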